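# Near-optimal Core Allocation across Malleable jobs beyond the mean field regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Core Allocation to Malleable jobs (CAM) problem, a scheduler divides $n$ cores among arriving jobs with concave speedup functions, aiming to minimize weighted mean response time. Li, Harchol-Balter and Berg solved CAM in the mean field regime, where the load and the speedup functions stay fixed as $n$ grows. There, job sizes do not matter.

This paper gives a guarantee that does not depend on a scaling regime. We assume Poisson arrivals, known job sizes, divisible cores, a fixed job mix, and load bounded away from zero. For bounded job sizes, we define a control problem with one state variable and prove that its value $\Lambda$ satisfies
$$|\mathrm{OPT}-\Lambda|\le\varepsilon\Lambda+C_\varepsilon .$$
Here OPT is the optimal weighted mean number of jobs. The constant $C_\varepsilon$ is independent of the number of cores, the load and the speedup functions. We construct a policy that matches this bound. The control problem has two prices, one for cores and one for stored work, and the second determines whether short or long jobs are favored.

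For unbounded sizes with finite mean, we show that the mean field lower bound is accurate relative to an explicit scale of the instance. For one class of exponential jobs obeying Amdahl's law with serial fraction $\gamma/n$, it follows that knowing job sizes is worth a factor of exactly $1+1/\gamma$ when the load $\rho\to1$ and $n(1-\rho)\to\infty$.

## 1. Introduction

A malleable job can run on any number of cores, and this number can change while the job runs. Machine learning training jobs and database queries are standard examples. The CAM problem asks how to share a fixed pool of cores among a stream of such jobs.

### 1.1. Nearly linear speedup and its effect on load

A job with speedup function $s$ uses $k/s(k)$ core-seconds per unit of work when it runs on $k$ cores. Parallelism therefore raises the *effective load* above the system load.

If speedup functions are strongly concave, a small loss of speed buys a lot of spare capacity, and queueing can be eliminated cheaply. If they are nearly linear, the same loss buys very little. The scheduler must then weigh queueing against efficiency, and the right choice depends on the backlog.

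### 1.2. A Brief History of the CAM Problem

With one speedup function and unknown exponential sizes, equal sharing (EQUI) is optimal [2]. With one power-law speedup function, known sizes and no arrivals, heSRPT is optimal [3]. For speedups that are linear up to a cap, with unknown exponential sizes, [4] gives asymptotically optimal policies in lighter and heavier scaling regimes. Learning speedup parameters is studied in [6].

The closest work is that of Li, Harchol-Balter and Berg [1], who allow several concave speedup functions. They describe three competing priorities: finishing short jobs, being efficient now, and preserving future efficiency. Their policy FW-CAM attains a *Relaxed* lower bound in the mean field regime. Their policy GLAM does so under a global attractor assumption. In that limit, neither uses job sizes.

### 1.3. Asymptotic Regimes

For fixed, strictly sublinear speedup functions, parallelism disappears as the load tends to 1 [1, Proposition 1]. This conclusion is not uniform in the speedup functions. A job with serial fraction of order $1/n$ can use many cores even at very high load.

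We therefore let the number of cores, the load and the speedup functions vary together, with no prescribed relation among them. Our main result is sharp along every such sequence in which the optimal system holds a growing number of jobs.

### 1.4. Our Approaches and Impacts

**The Workload problem (Definition 2).** The Relaxed problem chooses one allocation with effective load at most 1. We choose an allocation for every level of the workload. Its effective load may exceed 1, because it serves as the drift of a diffusion. The allocation must also store the right amount of work in its unfinished jobs.

**TRAM (Definition 4).** Timetabled Reservation Allocation for Malleable jobs gives most jobs a complete timetable on arrival. A small backfill queue uses the remaining cores. The timetables follow a moving average of the workload.

### 1.5. Our Contributions

All results assume Poisson arrivals, known sizes, divisible cores, a fixed job mix and load bounded away from zero.

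- (Theorem 1) For bounded sizes, the Workload problem determines OPT within a factor $1\pm\varepsilon$ and a constant number of jobs, and an explicit policy attains this. The result is uniform over core counts, loads and concave speedup functions. To our knowledge, it is the first such result for CAM.
- (Proposition 1) For bounded sizes, optimal allocations at interior points follow GLAM's rule with each weight $c_i$ replaced by $c_i-\theta b_iy$. Here $y$ is the remaining size, $b_i$ converts size into core time, and $\theta$ is a price for stored work.
- (Theorem 2) For unbounded sizes with finite mean, OPT is within $\varepsilon K+C_\varepsilon$ of the Relaxed bound, where $K$ is the scale defined in (1). This determines OPT to first order when the Relaxed bound is large and comparable to $K$.
- (Corollary 1) In a heavy-traffic Amdahl example, we find the exact value of job size information.

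The constant $C_\varepsilon$ from our proof is very large, and our policies must know the job mix and the arrival rate.

## 2. Prior Work

### 2.1. Scheduling problems related to CAM

With known sizes, heavy-traffic optimal policies exist for the M/G/$k$ queue [11] and, under pooling and independence conditions, for the generalized switch [12]. Those results hold the service options fixed. For weakly coupled MDPs, [13] gives conditions for an $O(1/N)$ optimality gap with fixed arms. In our setting, the mean field bound can be wrong in its leading term.

### 2.2. Workload control

Reducing a queue to a workload diffusion and a static cost minimization is due to Harrison [8]; see also [9]. Drift control is studied in [10].

The closest diffusion model is that of Gupta and Zhang [7], who consider a processor-sharing server whose rate depends on the number of jobs in service. They prove diffusion limits for static concurrency limits and use diffusion control to design dynamic heuristics. Our bounds cover all policies, several classes and known sizes.

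We also use the store-and-forward allocation of Bonald and Proutière [14, 15], safety stocks [17], backfilling [18], and generator comparison through a Poisson equation [19].

## 3. Core Allocation to Malleable jobs: Our Problem Setting

### 3.1. Job Classes

The *job mix* consists of $m$ classes. A job belongs to class $i$ with probability $p_i>0$. It then has weight $c_i\in(0,1]$ and an independent size $X_i>0$ with finite mean. We fix the job mix and a number $\rho_0>0$.

An *instance* specifies $n>0$ cores, a Poisson arrival rate $\lambda$, and speedup functions $s_i$. We require
$$\rho:=\frac\lambda n\sum_ip_i\mathbf E[X_i]\in[\rho_0,1).$$
Each $s_i$ is concave and nondecreasing on $[0,\infty)$, with $s_i(k)=k$ for $k\le1$. A job on $k$ cores is processed at speed $s_i(k)$.

We thus allow a core to be time-shared, which [1] excludes. Our lower bounds also hold under their restriction.

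### 3.2. Performance Metric

The system starts empty. A policy sees each job's class and size on arrival. It may randomize and use the entire past, but it cannot see future arrivals.

Let $H(t)$ be the total weight of the jobs present. The *cost* of a policy is $\limsup_T T^{-1}\int_0^T\mathbf E[H(t)]\,dt$, and OPT is the infimum of the cost. By Little's law, the cost in steady state is $\lambda$ times the weighted mean response time.

### 3.3. Units

We measure time in units of $1/\lambda$ and cores in units of $n$. Jobs now arrive at rate 1. A share $\kappa$ of the cores gives speed $\hat s_i(\kappa)=s_i(n\min(\kappa,1))/\lambda$.

A job's *pace* $\tau$ is the reciprocal of its speed. At pace $\tau$, one unit of work needs core time
$$a_i(\tau)=\tau\min\{\kappa:\hat s_i(\kappa)\ge1/\tau\}.$$
This is infinite for $\tau<1/\hat s_i(1)$. Elsewhere it is continuous, nonincreasing and convex, being the perspective of the convex inverse of $\hat s_i$. Moreover,
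$$a_i(\tau)\ge\lambda/n\ge\underline a:=\rho_0\Big/\sum_jp_j\mathbf E[X_j],$$
and $a_i(\tau)=\lambda/n$ for large $\tau$.

Throughout, $C$ denotes a constant that depends only on the job mix and $\rho_0$. Its value may change from line to line.

## 4. Preliminaries: The Relaxed problem and the scale of an instance

Class-$i$ jobs pass through remaining size $y$ at rate $G_i(y)=p_i\mathbf P(X_i>y)$. For a family of functions $f=(f_i)$, write $\langle f\rangle=\sum_i\int_0^\infty G_i(y)f_i(y)\,dy$.

**Definition 1 (Plan).** A *plan* $\tau$ assigns a pace $\tau_i(y)$ to each class and remaining size. Its cost and effective load are
$$h(\tau)=\langle c\tau\rangle,\qquad r(\tau)=\langle a(\tau)\rangle.$$
A plan is *fixed-width* if it does not depend on $y$.

The Relaxed bound of [1, 5] is $R=\min\{h(\tau):\tau\text{ fixed-width},\ r(\tau)\le1\}$. We define the *scale* of an instance by
$$K=\min\Big\{h(\tau)+\frac1{1-r(\tau)}:\ \tau\text{ fixed-width},\ r(\tau)<1\Big\}.\tag{1}$$
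Fix any minimizer $\tau^*$, and put $\delta=1-r(\tau^*)$ and $b_i=a_i(\tau_i^*)$. Then
$$\delta\ge1/K,\qquad\langle b\rangle=1-\delta,\qquad\underline a\le b_i\le C.$$

First-order optimality in (1) and convexity give, for every pace $\tau$,
$$a_i(\tau)\ge b_i-\delta^2c_i(\tau-\tau_i^*).\tag{2}$$
Indeed, if (2) failed, moving $\tau_i^*$ slightly toward $\tau$ would reduce (1). Integrating (2), every plan satisfies
$$r(\tau)\ge1-\delta-\delta^2\big(h(\tau)-h(\tau^*)\big).\tag{3}$$

We use the following *insensitivity theorem* [14, 16]. Consider Poisson classes with loads $r_i$, and a positive function $\Phi$ on $\mathbb Z_+^m$ that is zero elsewhere. When the job counts are $q$, let the class-$i$ jobs equally share service rate $\Phi(q-e_i)/\Phi(q)$. If $\Phi(q)\prod_ir_i^{q_i}$ is summable, the stationary law of $q$ is proportional to it, whatever the size distributions.

**Lemma 1.** *Every fixed-width plan with $r(\tau)<1$ yields a policy of cost at most $h(\tau)+r(\tau)/(1-r(\tau))$. Moreover,*
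$$K-2/\delta\le R\le\mathrm{OPT}\le K.$$

*Proof.* We use the store-and-forward allocation [14, 15]. Put $\kappa_i=a_i(\tau_i)/\tau_i$, and measure a class-$i$ job by its core time $a_i(\tau_i)X_i$. By concavity, any service rate up to $\kappa_i$ can be delivered with a share no larger than that rate. Let $\Phi(q)$ be the coefficients of the power series
$$\Psi(u)=\frac{\exp(\sum_iu_i/\kappa_i)}{1-\sum_iu_i}.$$
Both $(1-\sum_iu_i)\Psi$ and $\partial_i\Psi-\Psi/\kappa_i$ have nonnegative coefficients. Hence the rates $\Phi(q-e_i)/\Phi(q)$ sum to at most 1, and no class-$i$ job receives more than $\kappa_i$. By insensitivity, the mean class-$i$ count is $r_i/\kappa_i+r_i/(1-r(\tau))$, where $r_i=p_i\mathbf E[X_i]a_i(\tau_i)$. This proves the first claim and $\mathrm{OPT}\le K$.

Inequality (3) gives $R\ge h(\tau^*)-1/\delta=K-2/\delta$.

The bound $R\le\mathrm{OPT}$ is from [1, 5], and we recall the argument. Let $N_i,V_i,U_i$ be the expected averages over $[0,T]$ of the count, total speed and total share of class $i$. Jensen's inequality gives $a_i(N_i/V_i)\le U_i/V_i$. For any $x$, the unfinished work is at most $x$ times the number of jobs, plus all work that arrived in jobs larger than $x$. So a policy of finite cost has $V_i\to p_i\mathbf E[X_i]$ along some sequence $T\to\infty$. A limit point of the paces $N_i/V_i$ is then feasible for the Relaxed problem. ∎

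If $n\ge1$, applying (3) to the plan that gives every job one core yields $\delta+n\delta^2\ge1-\rho$. At fixed load, Lemma 1 therefore gives $\mathrm{OPT}=R+O(\sqrt n)$, which recovers the mean field value. The difficult instances are those in which $1/\delta$ is comparable to $K$.

## 5. The Workload problem

In Sections 5–7, job sizes are bounded, and $x_i$ is the essential supremum of $X_i$.

### 5.1. Intuition behind the Workload problem

Give a class-$i$ job with remaining size $y$ the workload $b_iy$. If all jobs follow a plan $\tau$, the jobs present store workload
$$w(\tau)=\langle b\,y\,\tau\rangle.$$
The total workload has drift $r(\tau)-1$ and variance rate
$$\sigma^2=\sum_ip_ib_i^2\,\mathbf E[X_i^2].$$

In a difficult instance, a job stays for time of order $K$, while the workload moves on time scale $K^2$. We can therefore use a different plan at each workload level. A diffusion with stationary density $\pi$ has drift $\sigma^2\pi'/(2\pi)$, which suggests the next definition.

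### 5.2. Defining the Workload problem

**Definition 2.** Choose $z_{\min}\ge0$, a positive and locally Lipschitz probability density $\pi$ on $[z_{\min},\infty)$, and a measurable family of plans $\tau^z$. Let $\Lambda$ be the infimum in
$$\begin{aligned}\text{minimize}\quad&\int h(\tau^z)\,\pi(z)\,dz\\ \text{subject to}\quad&w(\tau^z)=z,\qquad r(\tau^z)\le1+\frac{\sigma^2}2\frac{\pi'(z)}{\pi(z)}\qquad\text{for a.e. }z\ge z_{\min}.\end{aligned}\tag{4}$$

For each $z_{\min}$, this is a convex program in the variables $\pi(z)$ and $\pi(z)\tau^z$.

**Theorem 1.** *Fix a job mix with bounded sizes, $\rho_0>0$ and $\varepsilon>0$. There is a constant $C_\varepsilon$ such that every instance of Section 3 satisfies*
$$|\mathrm{OPT}-\Lambda|\le\varepsilon\Lambda+C_\varepsilon.$$
*A cost of at most $(1+\varepsilon)\Lambda+C_\varepsilon$ is attained either by the policy of Lemma 1 for $\tau^*$, or by TRAM built from a near-optimal solution of (4).*

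The proof is completed in Section 7.3.

### 5.3. The form of an optimal plan

Given $\pi$, problem (4) separates into the static problems
$$\mathcal C(z,u)=\inf\{h(\tau):w(\tau)=z,\ r(\tau)\le u\}.$$
Put $\bar\theta=\min_ic_i/(b_ix_i)$.

**Proposition 1.** *Let $(z,u)$ be interior to the set where $\mathcal C$ is finite. There are prices $\ell\ge0$ and $\theta\le\bar\theta$ such that, in any plan attaining $\mathcal C(z,u)$, the pace $\tau_i(y)$ minimizes*
$$(c_i-\theta b_iy)\,\tau+\ell\,a_i(\tau)$$
*for almost every $y<x_i$.*

*Proof.* The function $\mathcal C$ is convex and is nonincreasing in $u$. Take a subgradient $(\theta,-\ell)$ at $(z,u)$. An optimal plan then minimizes $h-\theta w+\ell r$ over all plans, and this objective separates over $(i,y)$. It would be unbounded below if $\theta>\bar\theta$. ∎

If the resulting width $k$ lies in $(1,n)$ and $s_i$ is differentiable and strictly concave there, the condition reads
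$$(c_i-\theta b_iy)\,\frac{s_i'(k)}{s_i(k)-ks_i'(k)}=\frac\ell n.$$
At $\theta=0$ this is GLAM's rule [1]. A positive $\theta$ gives more cores to short jobs, and a negative $\theta$ gives more to long jobs.

By Jensen's inequality, $\mathcal C(\cdot,u)$ is minimized at the workload stored by a fixed-width plan. Convexity gives $\theta\ge0$ above that level and $\theta\le0$ below it. When work is plentiful, the plan clears short jobs. When work is scarce, it keeps nearly finished jobs running, so that enough jobs remain to use the cores efficiently.

### 5.4. Elementary bounds

We can *park* extra work by raising $\tau_i(y)$ for $y$ near $x_i$, in a class attaining $\bar\theta$. This does not increase $r$. Its cost per unit of $w$ is arbitrarily close to $\bar\theta$.

For a plan with $r(\tau)<1$, take $z_{\min}=w(\tau)$, park the excess, and let $\pi$ be exponential with rate $2(1-r(\tau))/\sigma^2$. This gives
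$$\Lambda\le h(\tau)+\frac{\bar\theta\sigma^2}{2(1-r(\tau))}.\tag{5}$$

**Lemma 2.** $K-2/\delta\le\Lambda\le K+C/\delta$, *and* $K/C\le\Lambda\le CK$.

*Proof.* The upper bounds follow from (5) with $\tau=\tau^*$.

Take a feasible solution of finite cost $J$. By (3),
$$\tfrac{\sigma^2}2\pi'\ge-\big(\delta+\delta^2(h(\tau^z)-h(\tau^*))\big)\pi.$$
Integrate this up to infinity, along a sequence on which $\pi\to0$. Starting from $z_{\min}$ gives $J\ge K-2/\delta$. Starting from an arbitrary $z$ gives $\sigma^2\pi(z)/2\le\delta+\delta^2J$.

Since $w\le Ch$, the mean of $\pi$ is at most $CJ$. Markov's inequality then gives $\sup\pi\ge1/(CJ)$. Hence $\delta J+(\delta J)^2\ge1/C$, so $1/\delta\le CJ$. Finally, $K\le J+2/\delta\le CJ$. ∎

## 6. From any policy to a regular control

In Sections 6 and 7, we fix a small $\varepsilon>0$ and consider *critical* instances, meaning that
$$1/K\le\delta\le1/(\varepsilon K).$$
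The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$. They may depend on $\varepsilon$, the job mix and $\rho_0$, and are uniform over critical instances. Put
$$\underline x=\tfrac12\min_i\mathbf E[X_i],\qquad A=1/(\underline a\,\underline x)>\bar\theta.$$

**Definition 3 (Regular control).** An *$L$-regular control* has levels $0\le z_0<z_2\le LK$. For each $z\ge z_0$, it specifies a plan $\tau^z$, *charges* $\alpha_i^z(y)$ and a drift $d(z)$. These are measurable in $z$, constant for $z\ge z_2$, and satisfy:

- **(R1)** The functions $\tau_i^z$ and $\alpha_i^z$ are constant on the intervals of a fixed partition of $(0,x_i]$ into at most $L$ parts. Also $K/L\le\tau^z\le LK$ and $|\tau^z-\tau^{z'}|\le L|z-z'|$.
- **(R2)** $\alpha^z\ge a(\tau^z)$, $\ |\alpha^z-b|\le L/K$, and $\langle\alpha^z\rangle=1+d(z)$.
- **(R3)** $|d|\le L/K$, $\ |d(z)-d(z')|\le L|z-z'|/K^2$, and $d(z_2)=-\delta$.
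- **(R4)** $w(\tau^z)\le z-K/L$.

Its *value* is $J=\int F\hat\pi$, where $\hat\pi$ is a probability density on $[z_0,\infty)$ and
$$F(z)=h(\tau^z)+A\big(z-w(\tau^z)\big),\qquad\hat\pi(z)\propto\exp\Big(\frac2{\sigma^2}\int_{z_0}^zd\Big).$$

Parking the work $z-w(\tau^z)$ turns a regular control into a solution of (4). Hence
$$\Lambda\le J.\tag{6}$$

**Proposition 2.** *There is an $L$, depending only on $\varepsilon$, the job mix and $\rho_0$, such that the following holds for critical instances with large $K$. Take a policy of cost $J_0\le\mathrm{OPT}+1$, or a solution of (4) of cost $J_0\le\Lambda+1$. Then there is an $L$-regular control of value at most $J_0+C\varepsilon K$.*

Under an arbitrary policy, the workload need not determine the state. We therefore average the policy's behavior conditionally on a noisy observation of the workload.

### 6.1. Flow balance at each workload level

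Let $g$ be the density of $\varepsilon K(1+\Gamma)$, where $\Gamma$ is Gamma$(4,1)$. It has mean $5\varepsilon K$, vanishes below $\varepsilon K$, and satisfies
$$|g^{(j)}|\le C(\varepsilon K)^{-j-1}\quad(j=0,1,2),\qquad g'\ge-g/(\varepsilon K).\tag{7}$$

Cut each $(0,x_i]$ into $\lceil x_i/\eta\rceil$ equal intervals, where $\eta=\varepsilon^5e^{-2/\varepsilon^2}$. A *cell* $e=(i,I)$ consists of a class and one of its intervals. It inherits $c_e,b_e,a_e,\hat s_e$ from its class. Put $\mu_e=\int_IG_i>0$ and $y_e=\mu_e^{-1}\int_IyG_i(y)\,dy$.

**Lemma 3.** *In either case of Proposition 2, there are nonnegative random variables $W,N_e,V_e,U_e$ with the following properties. Put $H=\sum_ec_eN_e$ and $\psi(z)=\mathbf E[g(z-W)]$. Then $\mathbf E[H]\le J_0+1$ and, uniformly for $z\le2K/\varepsilon$:*

1. *$V_e\le N_e\hat s_e(U_e/N_e)$ and $V_e\le C$, with $V_e=U_e=0$ when $N_e=0$;*
2. *$|W-\sum_eb_ey_eN_e|\le C\eta H$;*
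3. *$\mathbf E[g(z-W)(V_e-\mu_e)]=O(K^{-2})$;*
4. *$\mathbf E\big[g(z-W)\sum_e(U_e-b_eV_e)\big]\le\delta\psi(z)+\frac{\sigma^2}2\psi'(z)+O(K^{-3})$.*

*Proof.* **Case 1: a solution of (4).** Draw $W$ from $\pi$, and set
$$N_e=\int_IG_i\tau_i^W,\qquad V_e=\mu_e,\qquad U_e=\int_IG_i\,a_i(\tau_i^W).$$
Property 1 is Jensen's inequality, and properties 2 and 3 are immediate. The sum in property 4 equals $r(\tau^W)-1+\delta$. So property 4 follows from the load constraint and
$$\int_{z_{\min}}^\infty g(z-u)\pi'(u)\,du=\psi'(z)-g(z-z_{\min})\pi(z_{\min})\le\psi'(z).$$

**Case 2: a policy.** Observe the system at a uniform time in $[0,T]$, with $T$ large depending on the instance and the policy. Let $N_e,V_e,U_e$ be the number, total speed and total share of the jobs in cell $e$. Let $W$ be the sum of $b_iy$ over the jobs present. Property 1 follows from concavity and $\hat s_e(\kappa)\le\kappa/\underline a$. Property 2 is immediate.

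The workload falls at rate $S=\sum_eb_eV_e$. It jumps at rate 1 by a bounded amount $\xi$, with $\mathbf E[\xi]=1-\delta$ and $\mathbf E[\xi^2]=\sigma^2$.

By (2), a job with share $\kappa$ and speed $v$ satisfies $b_iv\le\kappa+\delta^2c_i$. Thus
$$S-(1-\delta)\le\delta+\delta^2H.$$
The function $\mathbf E[W(t)]$ is Lipschitz and has bounded time averages, so it is $o(t)$ as $t\to\infty$. Hence $\mathbf E[S]\to1-\delta$ as $T\to\infty$. Together with the one-sided bound, this gives
$$\mathbf E|S-(1-\delta)|=O(1/K).\tag{8}$$

We now use two bounded test functions. For large $T$, Dynkin's formula makes the mean drift of each $O(K^{-3})$.

Let $Y_e$ be the sum of the lengths $|I\cap(0,y]|$ over the class-$i$ jobs present. It falls at rate $V_e$, its jumps have mean $\mu_e$, and $Y_e\le W/\underline a$. The first test function is $g(z-W)Y_e$, which vanishes when $W>z$. By Taylor's theorem and (7), its drift is
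$$g(z-W)(\mu_e-V_e)+g'(z-W)\,Y_e\,\big(S-(1-\delta)\big)+O(K^{-2}).$$
Since $g'(z-W)Y_e=O(1/K)$, (8) gives property 3.

The second test function is $-\int_W^\infty g(z-u)\,du$. Its drift is
$$g(z-W)(1-\delta-S)-\tfrac{\sigma^2}2g'(z-W)+O(K^{-3}).$$
Taking expectations and using $\sum_eU_e\le1$ gives property 4. ∎

### 6.2. Proof of Proposition 2

**Step 1: a range of workloads.** The function $\psi$ is a probability density with mean at most $CK$. So it has mass at most $C\varepsilon$ above $K/\varepsilon$, and some $z_1\in[K/\varepsilon,2K/\varepsilon]$ satisfies $\psi(z_1)\le C\varepsilon^2/K$.

Let $z_0$ be the first point at which $\psi=\varepsilon^2/K$. It exists and lies below $z_1$, since otherwise the total mass would be at most $C\varepsilon$. The interval $[z_0,z_1]$ carries mass at least $1-C\varepsilon$. By the last inequality in (7),
$$\psi\ge\varepsilon^2e^{-2/\varepsilon^2}/K\quad\text{on }[z_0,z_1].$$

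For $z$ in this interval, write $\mathbf E_z[\,\cdot\,]=\mathbf E[g(z-W)\,\cdot\,]/\psi(z)$. By (7), the choice of $\eta$ and property 3,
$$\mathbf E_z[H]=O(K),\qquad\eta\,\mathbf E_z[H]\le C\varepsilon^2K,\qquad\mathbf E_z[V_e]=\mu_e+O(1/K).\tag{9}$$

**Step 2: the plans.** Let $\tilde\tau^z$ have pace $\mathbf E_z[N_e]/\mathbf E_z[V_e]=O(K)$ on cell $e$. Property 1 and Jensen's inequality give $a_e(\tilde\tau_e^z)\le\mathbf E_z[U_e]/\mathbf E_z[V_e]$. By property 4,
$$\sum_e\mathbf E_z[V_e]\,\big(a_e(\tilde\tau_e^z)-b_e\big)\le\delta+\frac{\sigma^2\psi'(z)}{2\psi(z)}+O(K^{-2}).$$

The right side is $O(1/K)$. By (2), every difference $a_e(\tilde\tau_e^z)-b_e$ is at least $-O(1/K)$. So every difference is $O(1/K)$ in absolute value. Replacing $\mathbf E_z[V_e]$ by $\mu_e$ therefore changes the sum by only $O(K^{-2})$. For a suitable constant $L_1$, we obtain
$$r(\tilde\tau^z)\le1+d(z),\qquad d(z):=\frac{\sigma^2\psi'(z)}{2\psi(z)}+\frac{L_1}{K^2}.$$

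Set $\tau^z=\tilde\tau^z+\varepsilon^2K$. Let $\alpha^z$ be $a(\tilde\tau^z)$ plus the nonnegative constant that makes $\langle\alpha^z\rangle=1+d(z)$. That constant is $O(1/K)$, so (R2) holds.

In the ratio $\tilde\tau_e^z=\mathbf E[g(z-W)N_e]/\mathbf E[g(z-W)V_e]$, the numerator is $O(1)$ with derivative $O(1/K)$. The denominator is of order $1/K$ with derivative $O(K^{-2})$. This gives (R1). Similarly, (7) gives the two bounds in (R3).

By (9) and property 2,
$$h(\tau^z)\le\mathbf E_z[H]+C\varepsilon^2K,\qquad|w(\tau^z)-\mathbf E_z[W]|\le C\varepsilon^2K.\tag{10}$$
The support of $g$ gives $\mathbf E_z[W]\le z-\varepsilon K$. Hence $w(\tau^z)\le z-\varepsilon K/2$, which is (R4).

**Step 3: the tail.** Put $z_2=z_1+\omega K$, where $\omega\in(0,1)$ is chosen below. On $[z_1,z_2]$, interpolate $(\tau^z,\alpha^z,d(z))$ linearly to $(\tau^*+\varepsilon^2K,\ b,\ -\delta)$. Keep these values above $z_2$.

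Convexity preserves (R2). Since $w(\tau^*+\varepsilon^2K)\le CK\le z_1-\varepsilon K/2$, linearity preserves (R4).

On $[z_1,z_2]$ we have $d=O(1/K)$ and $F=O(K)$, uniformly in $\omega$. So we can choose $\omega$, independently of the instance, such that $\int_{z_1}^{z_2}|d|\le1$ and $\omega F\le K$ there. The control is now $L$-regular for a suitable $L$.

**Step 4: the value.** Let $\tilde\pi$ be the multiple of $\hat\pi$ with $\tilde\pi(z_0)=\psi(z_0)$. On $[z_0,z_1]$ we have $\tilde\pi=(1+O(1/K))\psi$. So $\tilde\pi$ has total mass at least $1-C\varepsilon$.

The integral of $\mathbf E[g(z-W)(z-W)]$ over $z$ is $5\varepsilon K$. Hence (10) gives
$$\int_{z_0}^{z_1}F\tilde\pi\le\mathbf E[H]+C\varepsilon K.$$
On $[z_1,z_2]$ we have $\tilde\pi\le C\varepsilon^2/K$, and this interval contributes at most $C\varepsilon^2K$. Above $z_2$,
$$\tilde\pi(z)\le\frac{C\varepsilon^2}Ke^{-(z-z_2)/(CK)},\qquad F(z)\le\frac{CK}\varepsilon+A(z-z_2),$$
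so the contribution is at most $C\varepsilon K$. Normalizing gives $J\le J_0+C\varepsilon K$. ∎

## 7. A near-optimal policy: TRAM

### 7.1. Intuition behind TRAM

Drifts are of order $1/K$, so a policy can afford to waste only an $o(1/K)$ fraction of the cores. If all jobs simply followed their plans, total demand would fluctuate by about $K^{-1/2}$.

TRAM absorbs these fluctuations with a backfill queue that carries a small constant fraction of the load. The margin in (R4) keeps that queue stocked.

### 7.2. Defining TRAM

Fix an $L$-regular control of value $J$, with $L\ge1$ as in Proposition 2.

A job with plan $\tau$ and charges $\alpha$ runs at *full rate* if it is charged the share $\alpha_i(y)/\tau_i(y)$ and advances at speed $1/\tau_i(y)$. When charged a fraction of that share, it advances at the same fraction of that speed. By (R2) and concavity, this needs no more cores than are charged. Every full-rate share lies between $\underline a/(LK)$ and $O(1/K)$.

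A job's *charged work* is $\int_0^y\alpha_i$. In this section, $W$ is the total charged work and $U$ is the total charged share. Thus $W$ falls at rate $U$.

**Definition 4 (TRAM).** Let $\beta=\varepsilon/(C_0L^2)$, where $C_0$ is a sufficiently large constant depending on the job mix and $\rho_0$. Let $Q=\lceil2\beta LK/\underline a\rceil$.

1. **Tracking.** Maintain $M(t)$, with $M(0)=z_0$ and $\dot M=(\min(W,z_2)-M)/K^{5/4}$. A job arriving at time $t$ keeps the plan $\tau^{M(t)}$ and charges $\alpha^{M(t)}$ for life.
2. **Splitting.** A job of size at least $\underline x$ joins the backfill queue with probability $\beta$. All other jobs are *candidates*. A candidate's *timetable* is to run at full rate from arrival to completion.
3. **Reservation.** Let $D_t(t')$ be the total share at time $t'$ in the timetables of all candidates that arrived before $t$, whether accepted or not. A candidate arriving at $t$ is accepted if $D_t(t')\le1-\beta/4$ for all $t'\ge t$. An accepted candidate follows its timetable. Otherwise, it is padded with fictitious work to size $x_i$ and joins the backfill queue.
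4. **Backfilling.** Remaining capacity goes to the first $Q$ backfill jobs in arrival order, each up to its full rate.
5. **Reflection.** Whenever $W\le z_0$, including at time 0, add fictitious class-1 jobs of size $x_1$ to the backfill queue until $W>z_0$. They use the current plan and charges.

Serving fictitious work leaves the charged cores idle. For large $K$, every share is below $\beta/4$, so the reservations are feasible.

We always have $W\ge z_0$ and $M\in[z_0,z_2]$. Each new job adds at most $C$ to $W$. After time 0, reflections are at least $1/C$ apart, because $W$ falls at rate at most 1.

### 7.3. The near-optimality of TRAM

**Proposition 3.** *For critical instances with large $K$, TRAM has cost at most $J+\varepsilon K$.*

Let $Z=M-\min(W,z_2)$ be the tracking error, and put $\Delta=K^{4/3}$. We first describe typical states, then bound $Z$, and finally compare $W$ with a diffusion.

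**Lemma 4.** *For each $t\ge\Delta$, there is an event $\mathcal G_t$ determined by the history before $t$. It fails with conditional probability $O(K^{-10})$, given any history up to $t-\Delta$. On $\mathcal G_t$, the following hold at time $t$:*

- *(a) The charged work of a new arrival has mean $1+d(M)$ and second moment $\sigma^2+O(1/K)$.*
- *(b) If $U<1$, then $W\le z_2$ and $Z\ge K/(2L)$.*
- *(c) $H\le F(W)+O(|Z|)+C\beta LK$.*
- *(d) $|Z|(1+W/K)\le O(K^{1/3})|Z|+1+W/K$.*

*Proof.* Let $H_c$ and $W_c$ be the weight and charged work at time $t$ if every candidate follows its timetable. Each of $H_c$, $W_c$ and $KD_t(t)$ is a sum of predictable terms of size $O(1)$ over the Poisson arrivals in a window of length $O(K)$.

For terms bounded by $B$ and a window of length $T$, the exponential martingale shows that such a sum differs from its compensator by more than $u\le2BT$ with conditional probability at most $2e^{-u^2/(4B^2T)}$. We take $u=K^{3/4}$.

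Since $|\dot M|\le LK^{-1/4}$, every plan used in the window is within $O(K^{3/4})$ of $\tau^{M(t)}$. Replace all plans and charges by those at $M(t)$. This moves a job's crossing times of the partition in (R1) by $O(K^{3/4})$. Away from those times, it changes each term by $O(K^{-1/4})$. So each compensator changes by $O(K^{3/4})$, on every sample path.

With the plan frozen, we can change variables from a job's age to its remaining size. The three compensators become $h(\tau^M)$, $w(\tau^M)+O(1)$ and $K\langle\alpha^M\rangle$, except that $G_i$ is replaced by the candidates' rate. That rate lies between $(1-\beta)G_i$ and $G_i$. Jobs of size at least $\underline x$ carry at least half of each class's work, so the candidates' load lies in $[1-\beta,1-\beta/2]$ up to $O(1/K)$. With the required probability, therefore,
$$H_c\le h(\tau^M)+o(K),\qquad|W_c-w(\tau^M)|\le C\beta LK,\qquad D_t(t)\ge1-2\beta.\tag{11}$$

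A timetable lasts at most $LK\max_ix_i$. Cover all times within this distance of $t$ by $O(K)$ unit intervals. For each interval, repeat the argument for $KD_t$, using each job's largest share in that interval. Taking this maximum adds $O(1)$ to the frozen compensator. Omitting arrivals after $t$ only reduces it. A union bound gives $D_t(t')\le1-\beta/4$ throughout these intervals.

Let $\mathcal G_t$ be the event that this bound and (11) hold, and that at most $2\Delta$ jobs arrive in $[t-\Delta,t)$. On $\mathcal G_t$, every candidate whose timetable covers $t$ was accepted, and a new candidate would be accepted. Part (a) follows from (R2).

Any $Q$ backfill jobs can absorb a share of $2\beta$. So $U<1$ implies that fewer than $Q$ backfill jobs are present. Then (11) and (R4) give
$$W\le w(\tau^M)+C\beta LK\le M-K/(2L),$$
which is (b).

Only the first $Q$ backfill jobs can have received service. Each of the others has charged work at least $1/A$. Hence $H\le H_c+Q+A(W-W_c)$. Now (11) and the Lipschitz bound in (R1) give (c).

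If $W(t)>z_2+C\Delta$, then $W>z_2$ throughout $[t-\Delta,t]$. In that case $|Z|\le LKe^{-\Delta/K^{5/4}}\le1$. Otherwise $W/K=O(K^{1/3})$. This proves (d). ∎

Write $\overline{\mathbf E}$ for the limit superior of time-averaged expectations, and $\overline{\mathbf P}$ for the same quantity applied to indicators.

**Lemma 5.** $\overline{\mathbf E}[Z^4]=O(K^{5/2})$.

*Proof.* We bound the drift of $Z^4$, using $|Z|\le LK$. The motion of $M$ contributes $-4Z^4/K^{5/4}$. A reflection occurs only when $Z\ge0$, so it increases $Z^4$ by at most $C$. When $W>z_2$, arrivals and service do not affect $Z$.

When $W\le z_2$, an arrival of charged work $\xi$ leaves the error at most $|Z-\xi|$ in absolute value. On $\mathcal G_t$, arrivals and service therefore contribute at most
$$-4Z^3\big(d(M)+1-U\big)+C(Z^2+1).$$
By (b), $Z^3(1-U)\ge0$. Also $|Z^3d(M)|\le L^2Z^2$. Off $\mathcal G_t$, the contribution is $O(K^3)$.

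Dynkin's formula now gives $\overline{\mathbf E}[Z^4]\le O(K^{5/4})(\overline{\mathbf E}[Z^2]+1)$. The claim follows by Cauchy–Schwarz. ∎

*Proof of Proposition 3.* Define
$$\ell(z)=\frac2{\sigma^2\hat\pi(z)}\int_{z_0}^z(J-F)\hat\pi=\frac2{\sigma^2\hat\pi(z)}\int_z^\infty(F-J)\hat\pi.$$
This function solves the Poisson equation
$$\tfrac{\sigma^2}2\ell'+d\,\ell+F=J,\qquad\ell(z_0)=0.\tag{12}$$

We have $J=O(K)$. On $[z_0,z_2]$, the density $\hat\pi$ varies by a bounded factor, so $\ell=O(K^2)$. Above $z_2$, $\ell$ is affine with slope $A/\delta$. By (12), (R1) and (R3), $\ell'$ is $O(K)$ everywhere and is Lipschitz with constant $O(1)$. In particular, $|\ell(z)|\le O(K)(K+z)$.

Let $\varphi'=\ell-L_2K$, with the constant $L_2$ large enough that a reflection never increases $\varphi(W)$. The function $\varphi$ is bounded below. On $\mathcal G_t$, Taylor's theorem, (a) and (12) show that the drift of $\varphi(W)$ between reflections is
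$$J-F(W)+\ell(W)\big(d(M)-d(W)\big)+\varphi'(W)(1-U)+O(1).$$
There are three errors to bound.

- **Tracking.** By (R3), the term containing $d(M)-d(W)$ is $O(|Z|)(1+W/K)$. Lemma 5 gives $\overline{\mathbf E}|Z|=O(K^{5/8})$. By (d), the average of this term is $O(K^{23/24})$ plus $O(1/K)$ times the average of $W$.
- **Idling.** By (b), the term containing $1-U$ has average at most $O(K^2)\,\overline{\mathbf P}(Z\ge K/(2L))$. By Lemma 5, this is $O(K^{1/2})$.
- **Atypical states.** Off $\mathcal G_t$, the drift, $F(W)$ and $H$ are all $O(K)(K+W)$. Also, $W(t)$ is at most $W(t-\Delta)+C\Delta$ plus $C$ times the number of intervening arrivals. The conditional bound in Lemma 4 and Cauchy–Schwarz show that these states contribute $o(1)(1+\mathbf E[W(t-\Delta)])$.

Apply Dynkin's formula on $[\Delta,T]$. For sufficiently large $T$,
$$\frac1T\int_0^T\mathbf E[F(W)]\,dt\le J+o(K)+o(1)\cdot\frac1T\int_0^T\mathbf E[W]\,dt.$$
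Since $F(W)\ge AW-O(K)$, this first gives $\overline{\mathbf E}[W]=O(K)$, and then $\overline{\mathbf E}[F(W)]\le J+o(K)$. Part (c) and Lemma 5 yield
$$\overline{\mathbf E}[H]\le J+C\beta LK+o(K)\le J+\varepsilon K.\qquad∎$$

*Proof of Theorem 1.* Suppose first that $\delta K>1/\varepsilon$. Lemmas 1 and 2 place both OPT and $\Lambda$ within $C\varepsilon K$ of $K$, and the policy of Lemma 1 costs at most $K$.

Next, suppose that the instance is critical and $K$ is large. Apply Proposition 2 to a near-optimal policy and use (6). This gives $\Lambda\le\mathrm{OPT}+C\varepsilon K$. Now apply Proposition 2 to a near-optimal solution of (4), and then apply Proposition 3. This gives a TRAM policy of cost at most $\Lambda+C\varepsilon K$.

In the remaining instances, $K$ is bounded in terms of $\varepsilon$, the job mix and $\rho_0$. So are $\Lambda$ and the cost of the policy of Lemma 1.

Finally, $K\le C\Lambda$ by Lemma 2. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

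## 8. Unbounded job sizes and the value of size information

When sizes are unbounded, parking becomes arbitrarily cheap. Theorem 1 then leads back to the Relaxed bound, through a policy that uses job sizes.

**Theorem 2.** *Fix $\rho_0,\varepsilon>0$ and a job mix with finite mean sizes in which some $X_i$ is unbounded. There is a constant $C_\varepsilon$ such that every instance of Section 3 satisfies*
$$R\le\mathrm{OPT}\le R+\varepsilon K+C_\varepsilon.$$

*Proof.* By Lemma 1, we may assume that $K$ is large. Let $\tau^R$ attain $R$, and put $\tau=(1-\varepsilon)\tau^R+\varepsilon\tau^*+\varepsilon K$. Then
$$h(\tau)\le R+C\varepsilon K,\qquad r(\tau)\le1-\varepsilon/K,\qquad\underline a\le a_i(\tau_i)\le C.$$

Call a job *large* if its size exceeds a constant $\hat x$, chosen below. The effective load $r'$ of the large jobs is within constant factors of $\sum_ip_i\mathbf E[X_i;X_i>\hat x]>0$. Give these jobs a fraction $r'+\varepsilon/(2K)$ of the cores, and give the other jobs the rest. Every share under $\tau$ is $O(1/K)$, so the widths of $\tau$ fit in both parts.

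By the first claim of Lemma 1, the large jobs cost at most their part of $h(\tau)$ plus $2Kr'/\varepsilon$. The latter term is at most $\varepsilon K$ when $\hat x$ is large.

The other jobs form an instance with bounded sizes and system load at least $\rho_0/2$. In it, the widths of $\tau$ have effective load at most $1-\varepsilon/(2K)$. Its coefficients $b_i$ lie in $[1/C,C]$, with $C$ independent of large $\hat x$. If $x'$ is its largest size, then its parameters satisfy
$$\bar\theta\sigma^2\le C\sum_i\mathbf E\big[X_i\min(X_i/x',1)\big].$$
As $\hat x\to\infty$, we have $x'\to\infty$ and this bound tends to zero. Choose $\hat x$ so that it is at most $\varepsilon^2$.

Theorem 1 and (5) now bound the cost of these jobs by their part of $h(\tau)$ plus $C\varepsilon K+C_\varepsilon$. Add the two costs and replace $\varepsilon$ by $\varepsilon/C$. ∎

**Corollary 1 (Amdahl's law).** *Consider one class with weight 1 and an unbounded size distribution of mean 1. Fix $\gamma>0$, and let*
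$$s(k)=\frac k{1+\gamma(k-1)/n}\qquad(k\ge1).$$
*If $\rho\to1$ and $n(1-\rho)\to\infty$, then*
$$\mathrm{OPT}\sim\frac\gamma{1-\rho},\qquad\text{cost of EQUI}\sim\frac{1+\gamma}{1-\rho}.$$

*Proof.* For feasible paces $\tau\le\lambda$, direct calculation gives $a(\tau)=\rho(1-\gamma/n)/(1-\gamma\rho/\tau)$. Hence
$$R=\frac{\gamma\rho}{1-\rho+\gamma\rho/n}\sim\frac\gamma{1-\rho}.$$
Using the pace $2\gamma/(1-\rho)$ in (1) gives $K\le2(1+\gamma)/(1-\rho)$. Theorem 2 yields the first claim.

By insensitivity, the stationary probabilities of $j$ and $j-1$ jobs under EQUI have ratio $\rho(1+\gamma(1/j-1/n)^+)$. This lies between $\rho'(1+\gamma/j)$ and $\rho(1+\gamma/j)$, where $\rho'=\rho(1-\gamma/n)$. The number of jobs is therefore stochastically between two negative binomial variables, with means $(1+\gamma)\rho'/(1-\rho')$ and $(1+\gamma)\rho/(1-\rho)$. Both are asymptotic to $(1+\gamma)/(1-\rho)$. ∎

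For exponential sizes, EQUI is optimal among policies that do not know sizes [2]. In this regime, size information therefore improves the optimal mean response time by exactly the factor $1+1/\gamma$. This factor is arbitrarily large for small $\gamma$. With one class, GLAM makes the same allocation as EQUI whenever fewer than $n$ jobs are present.

## 9. Conclusion

In the model of Section 3 with bounded sizes, one workload control problem determines the optimal performance of CAM to first order whenever the optimal system holds many jobs. This is true uniformly over core counts, loads bounded away from zero, and concave speedup functions. Job sizes enter through a price on stored work, and the mean field rule of [1] is the case in which that price is zero.

Three questions remain open. Theorem 2 does not determine OPT to first order when sizes are unbounded and $R=o(K)$. We have not treated the renewal arrivals allowed in [1]. Finally, a practical version of TRAM would need much smaller constants than our proof provides.
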